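# Ascending-Price Auctions for Multi-Sided Markets with Arbitrary Recipes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-sided market, a deal joins agents of several categories according to a recipe. Ascending auctions that are obviously truthful, strongly budget balanced and asymptotically optimal were known for one recipe and for recipes that form a forest.

We give a prior-free randomized ascending auction, obviously truthful and strongly budget balanced, for every finite set of recipes with public per-recipe transaction costs. Each agent takes part in at most one deal, and values are bounded and distinct within each category. Suppose an optimal trade has $K$ traders, at least $k$ from each category it uses. The auction then loses an expected fraction $O(\log^2(K+1)/k)$ of the gain-from-trade, where the constant depends only on the recipes.

We also determine when the prices must be randomized, for costless recipes with one category of buyers (positive values) and any number of supplier categories (negative values). If no input is inferior, deterministic prices lose only $O(1/k)$. Otherwise, every ascending auction with deterministic prices loses a constant fraction on some arbitrarily large markets.

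## 1 Introduction

Truthfulness, voluntary participation and budget balance are incompatible with fully efficient trade (Myerson and Satterthwaite 1983). In a large two-sided market the conflict is mild. McAfee (1992) gives up at most one of the $k$ efficient deals. Segal-Halevi, Hassidim and Aumann (2016) attain the same ratio, $1-1/k$, while leaving all the money with the traders.

Gonen and Segal-Halevi (2020) extended this guarantee to deals with many sides, provided that all deals follow one *recipe*, such as one buyer, two sellers and two transporters. Their auction can be run with ascending prices. This makes it *obviously truthful* (Li 2017): an agent only has to decide whether her current price is still acceptable. They left open the extension to several recipes and to transaction costs. Gilor, Gonen and Segal-Halevi (2023) later handled recipes that form a forest.

The difficulty with general recipes is that an exit cannot be undone. Whether a low-value agent of one category is needed may depend on the values of agents of another category. An ascending auction learns those values only by driving their owners out.

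### 1.1 Our Contribution

We work under the assumptions stated in the abstract, with $k$ and $K$ as defined there. The set of recipes is fixed, and constants may depend on it.

**An auction for every set of recipes.** Our main result, Theorem 3, is a randomized ascending auction for arbitrary recipes and public per-recipe costs. It balances the budget of each deal exactly, and its expected gain-from-trade is at least

$$\Big(1-O\Big(\frac{\log^2(K+1)}{k}\Big)\Big)\,\mathrm{OPT}.$$

It is therefore asymptotically optimal whenever $k$ grows faster than $\log^2K$. When $K$ is polynomial in $k$, the loss is $O(\log^2k/k)$. This is optimal up to the logarithmic factor, since even sealed-bid double auctions lose $\Omega(1/k)$ (Claim 1).

The usual analysis of random sampling gives a loss of order $k^{-1/2}$ at best. Two ideas take us below that rate. First, the number of agents still present is known exactly, so a sample is needed only to count those who should still leave. We halve a bound on their number in each round. Second, the sample is not wasted. A sampled agent who accepted too high a price trades with partners whose prices are still low.

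**When deterministic prices suffice.** The earlier multi-sided ascending auctions use randomness only in a final lottery. For markets with one buyer category, suppliers with negative values and no transaction costs, Theorems 1 and 2 identify exactly where this format is asymptotically optimal. The condition is that no input is *inferior*: efficiently serving more buyers never calls for fewer suppliers of some category. When the recipes are the paths of an acyclic two-terminal network, this holds if and only if the network is series-parallel. It can fail with just two recipes and four categories, so Theorem 3 needs its random prices.

### 1.2 Paper layout

Section 2 gives the model and two lemmas on equilibria. Section 3 treats deterministic prices, and Section 4 treats general recipes. These two sections can be read independently. Sections 5 and 6 discuss related and future work.

## 2 Preliminaries

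### 2.1 Agents, recipes and trades

There is a set $G$ of $m$ categories and a finite set $R\subset\mathbb Z_+^G\setminus\{0\}$ of recipes. Every category occurs in some recipe. A deal of recipe $r$ needs $r_g$ agents of each category $g$ and has a public cost $\tau_r\in\mathbb R$. Let $\rho$ be the largest number of agents in a recipe.

Agent $i$ has a public category and a private value $v_i$ for taking part in a deal. Her utility is quasi-linear. We assume $|v_i|<V$ for a public $V$, which serves only to set the opening prices. Like Gonen and Segal-Halevi, we assume that values within a category are distinct. This is used only to bound the gain-from-trade.

A *trade* is a collection of disjoint deals. Its *gain-from-trade* (GFT) is the sum of the traders' values minus the costs of the deals, and $\mathrm{OPT}$ is the largest GFT. Fix an optimal trade, which we may assume is nonempty. Let $K$ be its number of traders, and let $k$ be the smallest positive number of traders it takes from one category.

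Constants in $O(\cdot)$ depend only on $R$. We write $z_+=\max(z,0)$, and $\|\cdot\|$ is the maximum norm.

### 2.2 Ascending auctions

In an *ascending auction*, each agent faces a price that rises continuously or stays fixed. She may exit at any time, permanently, and she sends no other message. Only agents who have not exited can trade. A trader pays her current price, and all others pay nothing.

A truthful agent exits when her price reaches her value. While the price is below her value, truthful play guarantees utility at least $0$, and exiting gives $0$. From then on, staying gives at most $0$. Hence every ascending auction is individually rational and obviously truthful, for each outcome of its coin tosses.

The auction is *strongly budget balanced* (SBB) if the payments in every executed deal sum to exactly its cost. It has *deterministic prices* if its only use of randomness is a lottery that selects the trade after all prices have stopped.

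If an instruction in one of our auctions cannot be carried out, the auction stops with no further deals.

### 2.3 Equilibria

Let $A$ be the matrix whose columns are the recipes. A *plan* $y\in\mathbb R_+^R$ uses $(Ay)_g$ agents of category $g$. Define

$$P=\{p\in\mathbb R^G:\ p\cdot r\le\tau_r\text{ for all }r\in R\}.$$

This set is closed under lowering prices. A recipe is *tight* at $p$ if $p\cdot r=\tau_r$. We say that $p$ *supports* $y$ if $p\in P$ and every recipe with $y_r>0$ is tight.

A pair $(p^*,y^*)$ is an *equilibrium* if $p^*$ supports $y^*$ and $x^*=Ay^*$ satisfies, for every $g$,

$$\#\{i\text{ in }g:v_i>p^*_g\}\ \le\ x^*_g\ \le\ \#\{i\text{ in }g:v_i\ge p^*_g\}.$$

The two counts differ by at most one. Put $U_g=\sum_{i\text{ in }g}(v_i-p^*_g)_+$.

Equilibria exist by duality for the linear relaxation of the optimal-trade problem, whose dual minimizes $\sum_gU_g$ over $P$. There is one with all prices at least $-M$, where $M=\rho V+\max_r|\tau_r|$. Indeed, truncating a dual optimum to $[-M,V]^G$ preserves feasibility and optimality.

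A *circuit* of a linear space is a nonzero vector of minimal support. Every vector $z$ in a space of dimension $d$ is a sum of at most $d$ circuits that *conform* to $z$ (Rockafellar 1969). This means that each nonzero entry of each circuit has the sign of the corresponding entry of $z$.

We apply this to the space $\{(\xi,A\xi):\xi\in\mathbb R^R\}$, with its circuits scaled to primitive integer vectors. Let $\kappa$ be $|R|$ times their largest absolute entry.

**Lemma 1.** Let $p$ support $y$ and let $\hat p$ support $\hat y$. Put $x=Ay$ and $\hat x=A\hat y$. Suppose that, for some $\eta\ge0$ and all $g$,

$$\hat p_g\ge p_g\ \Rightarrow\ \hat x_g\le x_g+\eta,\qquad\quad \hat p_g\le p_g\ \Rightarrow\ \hat x_g\ge x_g-\eta .$$

Then $\|\hat x-x\|\le\kappa\eta$, and $\hat y_r\le\kappa\eta$ for every $r$ that is not tight at $p$.

*Proof.* Decompose $(\hat y-y,\hat x-x)$ into conforming terms $\lambda(\xi,A\xi)$ with $\lambda>0$. If $\xi_r>0$ then $r$ is tight at $\hat p$, and if $\xi_r<0$ then $r$ is tight at $p$. So every summand of

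$$(\hat p-p)\cdot A\xi=\sum_r\xi_r\,(\hat p-p)\cdot r$$

is nonnegative.

Suppose $A\xi\ne0$ and $\lambda>\eta$. Wherever $(A\xi)_g\neq0$ we have $|\hat x_g-x_g|>\eta$, so $\hat p_g-p_g$ has strictly the opposite sign to $(A\xi)_g$. The left side is then negative, a contradiction. Thus $\lambda\le\eta$ whenever $A\xi\neq 0$, which proves the first claim.

If $A\xi=0$, all the summands vanish, so $\xi_r>0$ implies that $r$ is tight at $p$. For a recipe not tight at $p$, we have $y_r=0$, and only terms with $A\xi\ne0$ contribute to $\hat y_r$. ∎

**Lemma 2.** Let $(p^*,y^*)$ be any equilibrium, let $y^\circ$ be the plan of an optimal trade, and put $x^\circ=Ay^\circ$. Then

$$\|x^\circ-x^*\|\le2\kappa\qquad\text{and}\qquad\mathrm{OPT}\le\sum_{g:\,x^\circ_g>0}U_g .$$

*Proof.* The second claim follows from $\tau_r\ge p^*\cdot r$.

For the first, decompose $(y^\circ-y^*,x^\circ-x^*)$ conformally. It suffices to rule out a term with $A\xi\ne0$ and $\lambda\ge2$. Given such a term, $y^\circ-\xi$ is a feasible integer plan. Fill it, like $y^\circ$, with the highest-value agents.

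The agents removed from category $g$ have rank above $x^*_g+1$, and hence value below $p^*_g$. Those added have rank at most $x^*_g-1$, and hence value above $p^*_g$. So the GFT increases by strictly more than $\sum_r\xi_r(\tau_r-p^*\cdot r)$. This sum is nonnegative, because $\xi_r<0$ implies that $r$ is tight at $p^*$. This contradicts optimality. ∎

## 3 One Category of Buyers

A *production market* has a category $0$ of buyers, with positive values. All other categories consist of suppliers, with negative values. Every recipe contains at least one buyer and at least one supplier, and $\tau=0$.

Suppose a supplier of category $g$ is paid $c_g$. The least cost of serving one buyer is

$$u(c)=\min_{r\in R}\ \frac1{r_0}\sum_{g\ne0}c_gr_g .$$

Let $T(c)$ be the set of recipes attaining the minimum. We call $R$ **normal** if, for every $c>0$, every circuit $d$ of $\operatorname{span}T(c)$ with $d_0>0$ is nonnegative. A violating circuit is a way to expand output at least cost while using less of some input. Such an input is called inferior or regressive (Hicks 1939).

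**Running example.** Let $R=\{(1,1,1,0),(1,2,0,1)\}$. Both recipes are cheapest at $c=(1,2,1)$, and $(1,0,2,-1)$ is a circuit of their span. So $R$ is not normal. These recipes come from the open example $\{(1,1,0),(2,0,1)\}$ of Gonen and Segal-Halevi by adding one agent of a new category to each deal.

**Networks.** Take an acyclic network in which every edge lies on a directed source–sink path. Let each edge be a supplier category, and let a recipe be one buyer together with one such path.

The span of $T(c)$ consists of the signed flows on the union of the shortest paths. Its circuits with $d_0>0$ are the simple undirected source–sink paths, with negative entries on the edges traversed backwards. If $c$ consists of the differences of a topological numbering, all directed paths are shortest. So $R$ is normal exactly when no simple source–sink path traverses an edge backwards. By Duffin (1965), this holds exactly for series-parallel networks.

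### 3.1 Ascending-prices auction

The auction rests on the following alternative.

**Lemma 3.** Let $R$ be normal and $c>0$. Let $y\neq0$ be a plan using only recipes in $T(c)$, and put $x=Ay$. For every set $B$ of supplier categories, at least one of the following holds for all small $\epsilon>0$.

**(a)** There is $d\le0$, with $d_0=-1$ and support in $B\cup\{0\}$, such that $x+\epsilon d\in\operatorname{cone}T(c)$. It belongs to a finite set that depends only on $R$.

**(b)** There is $\delta\ge0$, vanishing on $B$ and wherever $x_g=0$, such that $\operatorname{supp}y\subseteq T(c-\epsilon\delta)$ and $u(c-\epsilon\delta)=u(c)-\epsilon$.

*Proof.* Write $T=T(c)$. Suppose a linear functional $\ell=(\ell_0,\ell')$ is nonnegative on $T$, and its zero set $T'$ in $T$ is nonempty. Computing the cost per buyer gives, for small $\epsilon$,

$$T(c+\epsilon\ell')=T',\qquad u(c+\epsilon\ell')=u(c)-\epsilon\ell_0. \tag{1}$$

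Let $F=\operatorname{cone}T+\operatorname{span}(\operatorname{supp}y)$. This is the cone of feasible directions of $\operatorname{cone}T$ at $x$.

Suppose first that some vector of $F$ has a negative buyer entry and support in $B\cup\{0\}$. The vectors of $F$ conforming to it form a pointed cone, which has an extreme ray $d$ with $d_0=-1$. Let $\Phi$ be the smallest face of $F$ containing $d$.

If $d'\in\operatorname{span}\Phi$ has support inside that of $d$, then $d\pm\epsilon d'$ both lie in the pointed cone, so $d'$ is parallel to $d$. Thus $d$ is a circuit of $\operatorname{span}\Phi$. Applying (1) to a functional exposing $\Phi$ shows that this space is $\operatorname{span}T(c')$ for some $c'>0$. Normality gives $d\le0$, and (a) follows.

If there is no such vector, Farkas' lemma gives a vector $\delta$ on the supplier categories, vanishing on $B$, with

$$\delta\cdot r\le r_0\ \text{ for } r\in T,\qquad \delta\cdot r=r_0\ \text{ for } r\in\operatorname{supp}y .$$

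Choose $\delta$ to maximize the number of its zero entries plus the size of the set $T'\subseteq T$ of equalities. No nonzero vector supported in $\operatorname{supp}\delta$ is orthogonal to $T'$, since moving along it in a suitable direction would increase that count. So $\operatorname{span}T'$ projects onto all of $\mathbb R^{\operatorname{supp}\delta}$.

Fix $g\in\operatorname{supp}\delta$. By conformal decomposition, $\operatorname{span}T'$ has a circuit $d$ with $d_g<0$ that vanishes on the rest of $\operatorname{supp}\delta$. It satisfies $d_0=\delta\cdot d=\delta_gd_g$. By (1) with $\ell=(1,-\delta)$, normality applies to $T'$ and forbids $d_0>0$. Hence $\delta\ge0$.

Finally, set $\delta_g=0$ wherever $x_g=0$. The displayed constraints still hold, and (1) gives (b). ∎

Now let $R$ be normal. The auction holds a buyer price $p_0$ and supplier prices $p_g=-c_g$. Let $a_g$ be the number of agents remaining in category $g$. The auction also holds a plan $y$ on $T(c)$ with $x=Ay\ge a$.

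**Step 1: Initialization.** Choose $c>0$ so that the set $S$ of categories occurring in $T(c)$ is maximal under inclusion. Scale it so that every $c_g>\rho V$, and set $p_0=0$. Raise the prices outside $S$ until all those agents exit. Choose $y$ on $T(c)$ with $Ay\ge a$.

This price increase does not change $T(c)$. To see this, scale the costs outside $S$ continuously towards $0$. The first new recipe to become cheapest would enlarge $S$, so none does. By monotonicity, $T(c)$ is the same for all positive costs outside $S$.

**Step 2.** Repeat the following until $p_0=u(c)$. Interrupt any price movement when an agent exits or when $p_0=u(c)$. Let $B=\{g\ne0:x_g>a_g\}$.

- If $x_0=a_0$, raise $p_0$.
- If $x_0>a_0$ and (a) holds, make a *quantity move*. Replace $y$ by a plan $y'$ on $T(c)$ that minimizes $(Ay')_0$ subject to $a\le Ay'\le x$.
- Otherwise, make a *price move*. Consider the vectors $0\le c'\le c$ that agree with $c$ on $B$ and wherever $x_g=0$, and that satisfy $\operatorname{supp}y\subseteq T(c')$. Move $c$ linearly to one that minimizes $u(c')$.

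**Step 3.** Execute $\lfloor y_r-1\rfloor_+$ deals of each recipe $r$ at the final prices. Select the traders of each category uniformly from its remaining agents.

**Theorem 1.** In a production market with normal $R$, this auction is SBB, individually rational and obviously truthful. It has deterministic prices, and its expected GFT is at least $(1-O(1/k))\,\mathrm{OPT}$.

*Proof.* The final prices support $y$, which gives SBB. The incentive properties follow from Section 2.2.

**Termination.** In Step 2, a supplier price moves only when $x_g=a_g>0$. It is then below some negative value, so $c$ stays positive.

Between two exits, $B$ only shrinks, and the prices of its members stay fixed. A quantity move cannot directly follow another. An uninterrupted price move strictly lowers $u(c)$ and ends where (b) fails. There (a) holds, so $u(c)=-\sum_{g\in B}c_gd_g$ for one of finitely many $d$. Hence there are finitely many moves between exits.

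**Gain-from-trade.** In Step 2, a price moves only while $x_g=a_g$, and $x$ never increases. So once $p_g$ has moved, $x_g>a_g$ implies that an agent exited exactly at $p_g$ and that $x_g\le a_g+1$.

At the end, $p_0=u(c)>0$ has moved. Suppose a supplier price has never moved and $x_g>a_g$. Then $g$ occurs in a cheapest recipe, so $p_0=u(c)>V$. But the buyer price can pass $V$ only when $x_0=a_0=0$, and then $x=0$, a contradiction.

So the final pair $(p,y)$ is an equilibrium. Step 3 is feasible and leaves out $O(1)$ of the remaining agents. Its expected GFT is $\sum_g(1-O(1/a_g))U_g$, summed over the categories with $a_g>0$. Lemma 2 completes the proof. ∎

### 3.2 Necessity of normality

**Theorem 2.** Consider a production market whose recipe set is not normal, and any ascending auction with deterministic prices. There is a sequence of instances, with $k\to\infty$ and $O(k)$ agents, on which the ratio of its expected GFT to $\mathrm{OPT}$ stays bounded away from $1$. This holds even if the auction uses personal prices and runs a deficit.

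*Proof.* Let $c^*$ violate normality. Put

$$T=T(c^*),\qquad\Lambda=\operatorname{span}T,\qquad p^*=(u(c^*),-c^*),\qquad x^*=\sum_{r\in T}r .$$

Our instances have no agents in categories with $x^*_g=0$. Delete these categories and the recipes that use them, so that all $x^*_g\ge1$.

Call a circuit *mixed* if it has entries of both signs. The mixed circuits span $\Lambda$. Indeed, the hyperplane $\{d\in\Lambda:d_0=0\}$ is spanned by circuits, which are mixed because $p^*\cdot d=0$. The violating circuit is mixed and lies outside this hyperplane.

Call $v_i-p^*_g$ the *margin* of an agent $i$ of category $g$. The GFT of a trade with plan $y$ is the total margin of its traders minus $\Gamma(y)$, where $\Gamma(y)=-p^*\cdot Ay\ge0$. Every recipe outside $T$ has $p^*\cdot r<0$, so

$$\operatorname{dist}(Ay,\Lambda)\le C\,\Gamma(y). \tag{2}$$

Scale $c^*$ and choose $H>0$ so that all numbers within $2H$ of $p^*_g$ are admissible values for category $g$. Let $b=2+\|x^*\|$, and let $\delta>0$ be small. In this proof, $C$ denotes constants that do not depend on $\delta$.

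**The adversary.** For large $N$, give category $g$ exactly $\lfloor N(x^*_g+b\delta)\rfloor$ agents, and prepare a list of values for them. The $j$-th highest value has margin $x^*_g-j/N$, provided this is at most $2\delta$. The values above these are *top* values, which are distinct and have margin $H+o(1)$.

Whenever an agent's price reaches the lowest unassigned value on her category's list, give her that value, so that she exits. Handle simultaneous events one at a time. At every moment, the history is consistent with giving the remaining agents any values that are at least the lowest unassigned one.

Let $a_g$ agents remain, and put $s_g=a_g/N-x^*_g$. Stop the first time that $\min_gs_g\le-\delta$, or the auction ends, or $\max_gs_g\le\delta$. Pass to a subsequence of $N$ on which the same event comes first. Since $\mathrm{OPT}=O(N)$, it suffices to force a loss of $\Omega(N)$.

In the first two events, keep the prepared list. Then $\mathrm{OPT}$ is the sum of all positive margins, attained by $N$ deals of each recipe in $T$.

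- If some $s_g\le-\delta$, agents with total positive margin about $N\delta^2/2$ have already exited.
- If the auction ends while some $s_g>\delta$, assign the unused values in random order. All unused values of category $g$ then trade with the same probability. Both their positive and their negative margins total $\Omega(N)$ in absolute value, so some order gives an expected loss of $\Omega(N)$.

In the third event, pass to a further subsequence on which $s$ converges. From now on $s$ denotes the limit, so $\|s\|=\delta$. Divide all counts and gains by $N$, and omit $o(1)$ terms, which include the effect of rounding plans. Put $x=x^*+s$.

We now choose the values of the remaining agents, and denote their total margin by $W$. The auction's trade has $Ay=x-w$ for some $w\ge0$. An optimal trade may also use exited agents. The best mass $t$ of these in category $g$ has total margin $-s_gt-t^2/2$. For small $\delta$, every point of $\Lambda$ within $b\delta$ of $x^*$ lies in $\operatorname{cone}T$.

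**Case 1: $s\notin\Lambda$.** Give all remaining agents top values. Let $s'\in\Lambda$ be nearest to $s$, at distance $\zeta\in(0,\delta]$. By (2), $\zeta\le\|w\|_1+C\,\Gamma(y)$. So the auction gains at most

$$W-H\|w\|_1-\Gamma(y)\le W-\zeta/C .$$

The vector $x^*+s'+\zeta x^*$ lies in $\Lambda$, within $b\delta$ of $x^*$. Each of its coordinates exceeds that of $x$ by an amount in $[0,b\zeta]$. Hence $\mathrm{OPT}\ge W-C\delta\zeta$, which is strictly larger for small $\delta$.

**Case 2: $s\in\Lambda$.** Since $s\ne0$ and the mixed circuits span $\Lambda$, some mixed circuit $d$ has $s\cdot d<0$. Let $Z=\{g:d_g<0\}$. In each category $g\in Z$, give a mass $\delta$ of the remaining agents distinct values just above the lowest unassigned one. These agents have margin $-s_g$. Give all other remaining agents top values.

As $Z$ is a proper subset of the support of a circuit, no nonzero vector of $\Lambda$ is supported in $Z$. Together with (2) and $x\in\Lambda$, this gives

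$$\|w_Z\|_1\le C\big(\|w_{G\setminus Z}\|_1+\Gamma(y)\big).$$

So for small $\delta$ the auction gains at most

$$W+\delta\|w_Z\|_1-H\|w_{G\setminus Z}\|_1-\Gamma(y)\le W .$$

For small $t>0$, the counts $x+td$ are feasible and give $W-t\,s\cdot d-O(t^2)>W$.

**Market size.** In every instance constructed, category $g$ has at least $N(x^*_g-2\delta)-O(1)$ top agents and at most $N(x^*_g+b\delta)$ agents in all. Apply Lemma 1, with $\eta=Nb\delta$, to an equilibrium and to $p^*$ with the plan of $N$ deals of each recipe in $T$. Together with Lemma 2, this shows that every optimal trade has $k\ge N/2$, for small $\delta$ and large $N$. ∎

## 4 General Sets of Recipes

We now allow any $R$, any costs $\tau$, and values of either sign.

### 4.1 Ascending-prices auction

Put $\varepsilon=1/(32\kappa)$. Fix a large constant $C_1$, and then a large constant $C_2$. Both depend only on $R$.

An agent is *active* if she has neither exited nor been drawn into a batch. All active agents of category $g$ face the same *main price* $p_g$, which starts at $-M-1$. The main prices are never allowed to leave $P$.

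The auction runs in rounds, each with a *scale* $D$. At the start of a round, let $a_g$ be the number of active agents of category $g$, and put

$$n=\sum_ga_g,\qquad L=\lceil C_1\ln(n+D)\rceil,\qquad\alpha=L/D .$$

The first scale is a power of two with $D\ge n$ and $D>C_2L^2$. The scale halves after each round, and a round is the *last* if $D\le C_2L^2$. Since $L$ never increases, every round satisfies

$$D>C_2L^2/2. \tag{3}$$

**Step 1: Drawing.** Order the active agents of each category uniformly at random. Form $m$ disjoint *batches*, indexed by $h\in G$. Each batch takes the next $\lfloor\alpha a_g\rfloor$ agents of every category $g$, and has *share* $\sigma=\alpha$. The agents of category $h$ in batch $h$ are the *probes*.

**Step 2: Probing.** For each $h$, raise the price of its probes from $p_h$. Stop when $2L$ of them have exited, or when the price reaches the *cap* $\max\{t:(t,p_{-h})\in P\}$. Let $q_h$ be the final price. For $t\ge p_h$, define the estimated demand

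$$f_h(t)=a_h-\frac1\alpha\,\#\{\text{probes of category }h\text{ who exited at a price}\le t\}.$$

**Step 3: Estimation.** Find $\pi$ maximizing the concave function $\sum_g\int_{p_g}^{\pi_g}f_g(t)\,dt$ over $\pi\in P$ with $\pi\ge p$. This is a linear program on a compact set. Let $\hat y$ be the multipliers of the constraints defining $P$, and put $\hat x=A\hat y$. The optimality conditions say that $\pi$ supports $\hat y$, and that

$$\hat x_g\ge f_g(\pi_g),\qquad\quad\hat x_g\le f_g(\pi_g^-)\ \text{ if }\pi_g>p_g. \tag{4}$$

Here $f_g(t^-)$ is the left limit.

**Step 4: Trading.** In a batch of share $\sigma$, plan $\lfloor\sigma(\hat y_r-D)\rfloor_+$ deals of each recipe $r$. Fill them in the drawn order, whether or not the agents have exited.

In each planned deal, the probes keep their price $q_h$. Raise the price of every other member, of category $g$, to

$$p_g+\theta(\pi_g-p_g),$$

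where $\theta\in[0,1]$ is chosen so that the prices in this deal sum to $\tau_r$. Execute the deal if none of its members has exited. The whole batch then leaves the market.

**Step 5: Advancing.** In the last round, treat all undrawn agents as one more batch, with share $\sigma=1-m\alpha$ and no probes, and apply Step 4 to it. In any other round, raise each $p_g$, if necessary, until at most $(1-m\alpha)\hat x_g+D/4$ agents of category $g$ are active.

In the running example, suppose that $p=(8,-4,-7,-4)$ and $\pi=(9,-3,-6,-3)$. Suppose also that the buyer probes stopped at $q_0=10$, below their cap of $11$. They can no longer trade at the estimated price $9$. In the first recipe, $\theta=1/2$ pays their two suppliers $3.5$ and $6.5$. In the second, $\theta=2/3$ pays each of their three suppliers $10/3$. Both deals balance.

### 4.2 Proof of correctness

Fix an equilibrium $(p^*,y^*)$ of the original market with all prices at least $-M$, and put $x^*=Ay^*$. An agent of category $g$ is *efficient* if $v_i>p^*_g$, and her *surplus* is $(v_i-p^*_g)_+$. Let $e_g$ be the number of efficient active agents of category $g$ at the start of a round. We maintain three invariants:

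- **(I1)** $p_g<p^*_g$ for all $g$.
- **(I2)** $a_g\le e_g+D$ for all $g$.
- **(I3)** $\|e-\beta x^*\|\le\varepsilon D$ for some $\beta\ge0$.

At the start of a round, call the $\min(3D,a_g)$ lowest-value active agents of category $g$ *low*, and the other active agents *high*.

Call the draw *regular* if the following holds for every batch drawn in Step 1, every $g$ and every $w\le\min(3D,a_g)$: among the $w$ lowest active agents of category $g$, the number in that batch is within $\varepsilon L$ of $\alpha w$.

Each of these at most $mn$ counts is hypergeometric, with mean in $[\alpha w-1,\alpha w]$ and at most $3L$. Chernoff bounds hold for sampling without replacement (Hoeffding 1963), so each condition fails with probability at most $2\exp(-\varepsilon^2L/32)$. For large $C_1$,

$$\Pr[\text{the draw is not regular}]\le(n+D)^{-2}. \tag{5}$$

A batch member is *spoiled* unless she belongs to a planned deal consisting entirely of high agents.

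**Lemma 4.** Suppose that (I1)–(I3) hold and the draw is regular. Then the round can be carried out, and:

1. Every planned deal consisting of high agents is executed, and its GFT is the total surplus of its members.
2. A batch of share $\sigma$ has $O(\sigma D)$ spoiled members.
3. If the round is not the last, then (I1) and (I2) hold in the next round. The new counts $e'$ satisfy $\|e'-(1-m\alpha)e\|\le3mL$.

*Proof.* **Probing.** We have $q_g\ge p^*_g$. If probing stops at the cap, this holds because $(p^*_g,p_{-g})\le p^*$ lies in $P$. Otherwise $2L$ probes have exited. By (I2) and regularity, at most $(1+\varepsilon)L$ probes are inefficient, so an efficient one has exited.

Only low agents have value at most $q_g$. Otherwise all $3D$ low agents would have value below $q_g$, and more than $2L$ probes would have exited.

**Estimation.** Regularity with $w=a_g-e_g$ gives $|f_g(p^*_g)-e_g|\le\varepsilon D$. Each jump of $f_g$ has size $D/L\le\varepsilon D$. By (4) and (I1),

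$$\pi_g\ge p^*_g\ \Rightarrow\ \hat x_g\le e_g+2\varepsilon D,\qquad\quad \pi_g\le p^*_g\ \Rightarrow\ \hat x_g\ge e_g-\varepsilon D .$$

By (I3), Lemma 1 applies to $(p^*,\beta y^*)$ and $(\pi,\hat y)$ with $\eta=3\varepsilon D$. It gives

$$\|\hat x-e\|\le4\kappa\varepsilon D=D/8. \tag{6}$$

It also shows that every recipe with $\hat y_r>D$ is tight at $p^*$. This includes the recipe of every planned deal.

Next, $\pi_g\le q_g$. If probing stopped at the cap, this follows from $\pi\in P$ and $\pi\ge p$. Otherwise, $\pi_g>q_g$ and (4) would give $\hat x_g\le a_g-2D\le e_g-D$, contrary to (6).

**Prices.** At $\theta=0$, the prices in a planned deal sum to at most $\tau_r$, by the cap and because $p\in P$. At $\theta=1$ they sum to at least $\pi\cdot r=\tau_r$. So a balancing $\theta$ exists.

No price asked of category $g$ in Steps 2 and 4 exceeds $q_g$, so no high agent exits in these steps. High agents are efficient by (I2), and planned recipes are tight at $p^*$. This proves part 1.

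**Quantities.** If a batch needs any agents of category $g$, it needs at most $\sigma(\hat x_g-D)\le\sigma a_g$ of them. It has at least $\lfloor\sigma a_g\rfloor$, so its deals can be filled.

The batch has at most $\sigma a_g+m$ agents of category $g$, and its deals use at least $\sigma\hat x_g-(\sigma D+1)\sum_rr_g$ of them. Since $a_g-\hat x_g\le9D/8$ and $\sigma D\ge1$, only $O(\sigma D)$ are left over. The batch also has at most $O(\sigma D)$ low agents, each of whom spoils at most $\rho$ members. This proves part 2.

**Advancing.** Each batch drawn in Step 1 contains at most $2L$ inefficient agents of category $g$. Also $\alpha e_g\le\alpha a_g\le\alpha e_g+L$. So the number of efficient agents of category $g$ in the batch is within $3L$ of $\alpha e_g$. The numbers $e'$ of undrawn efficient agents therefore satisfy the bound in part 3.

By (3), $3mL\le D/32$. With (6), this gives

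$$e'_g+1\ \le\ (1-m\alpha)\hat x_g+D/4\ \le\ e'_g+D/2 .$$

Agents exit one at a time, in increasing order of value. So if $p_g$ moves, it stops while an inefficient agent is still active. Hence $p_g<p^*_g$, and no efficient agent exits. At most $D/2$ inefficient agents of each category remain. This proves part 3. ∎

**Theorem 3.** For every finite recipe set $R$ there is a constant $C$ with the following property. For all public costs $\tau$, the auction of Section 4.1 is SBB, individually rational and obviously truthful. On every instance satisfying the assumptions of Section 2.1,

$$\mathbb E[\mathrm{GFT}]\ \ge\ \Big(1-\frac{C\ln^2(K+1)}{k}\Big)\,\mathrm{OPT}.$$

*Proof.* No agent's price ever falls, and every executed deal is balanced. With Section 2.2, this gives the first three properties. It also shows that every executed deal has nonnegative GFT.

We may therefore assume $k\ge C\ln^2(K+1)$. Put $Q=\sum_gx^*_g$. By Lemma 2, $|Q-K|\le2m\kappa$, so $Q$ exceeds any required constant once $C$ is large.

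Call a round *early* if $D>Q^3$, and *late* otherwise. There are at most $5\ln Q$ late rounds. Call a round *good* if its draw is regular and, in case it is early, no efficient agent is drawn.

**The invariants.** We show by induction that (I1)–(I3) hold as long as all previous rounds were good. Invariants (I1) and (I2) hold initially, and Lemma 4 preserves them.

By (I2), $n\le Q+mD$. In an early round this gives $L=O(\ln D)$, so the round is not the last. In a late round it gives $L\le4C_1\ln Q$.

Initially $\|e-x^*\|\le1$, and good early rounds do not change $e$. Let $\beta$ be the product of the factors $1-m\alpha$ over the previous late rounds. Part 3 of Lemma 4 gives

$$\|e-\beta x^*\|\le\Delta:=1+60mC_1\ln^2Q. \tag{7}$$

By (3), each round has $\alpha\le\sqrt{2/(C_2D)}$ and $D\ge C_2/2$. The values of $\alpha$ therefore sum to at most $7/C_2$, and so $\beta\ge1/2$.

It follows that $n\ge Q/2-m\Delta\ge Q/4$, and hence $L\ge(C_1/2)\ln Q$. Now (3) gives $D\ge(C_2C_1^2/8)\ln^2Q\ge\Delta/\varepsilon$. This proves (I3).

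**Probability of failure.** Suppose all previous rounds were good. By (5), the draw is irregular with probability at most $4/(QD)$. In an early round, some efficient agent is drawn with probability at most $Qm\alpha=O(Q\ln D/D)$. Summing over the scales, all rounds are good with probability $1-O(1/Q)$.

**Loss in one round.** If all rounds are good, every efficient agent joins a batch in some late round. By part 1 of Lemma 4, the GFT is then at least the total surplus of the unspoiled agents. It remains to bound the surplus of the spoiled ones.

Fix a late round preceded by good rounds, and a category $g$ used by the optimal trade. Lemma 2 gives $x^*_g\ge k-2\kappa\ge4\Delta$, so (7) gives $a_g\ge x^*_g/4$.

Let $\bar\sigma$ be the total share of the round's batches. It equals $1$ in the last round and $m\alpha$ otherwise. Each active agent joins a batch with probability at most $\bar\sigma$. We claim that the expected spoiled surplus of category $g$, counted on regular draws only, is

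$$O(\bar\sigma D/a_g)\cdot U_g. \tag{8}$$

If $a_g\le6D$, this follows from the bound $\bar\sigma U_g$. Suppose that $a_g>6D$. The low agents have the smallest surpluses, so together they have at most $(3D/a_g)U_g$. They contribute at most $\bar\sigma$ times this amount.

For the high agents, condition on the positions of all low agents in the random orders. These positions determine whether the draw is regular. On a regular draw they also determine the probe exits, the plan, and hence the set of spoiled positions. That set has size $O(\bar\sigma D)$ by part 2 of Lemma 4.

The $a_g-3D\ge a_g/2$ high agents occupy the other positions uniformly at random. So each is spoiled with probability $O(\bar\sigma D/a_g)$. This proves (8).

**Gain-from-trade.** A late round other than the last has $\bar\sigma D=mL=O(\ln Q)$. The last round has $\bar\sigma D\le C_2L^2=O(\ln^2Q)$. The sum of $\bar\sigma D$ over the late rounds is thus $O(\ln^2Q)$.

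Add the failure probability, and use $x^*_g\le Q$. Each category used by the optimal trade then contributes an expected gain of at least

$$\big(1-O(\ln^2Q/x^*_g)\big)\,U_g .$$

The other categories contribute nonnegative amounts. Lemma 2 completes the proof. ∎

### 4.3 The rate

A standard information-rent argument shows that the power of $k$ cannot be improved.

**Claim 1.** Consider the single recipe $(1,1)$ with no cost, and a mechanism that is truthful, individually rational and free of deficit, each in expectation. For every $k$, it loses a fraction at least $1/(31k)$ of $\mathrm{OPT}$ on some instance with $k$ optimal deals.

*Proof.* Choose units so that $V>4$. Take $k$ buyers with values in $(3,3.1)$ and $k$ sellers with values in $(-0.1,0)$. Lower one agent's value by $2$. The optimal trade still has $k$ deals, and any trade without this agent loses at least $0.9$.

Suppose the expected loss is at most $0.1$ on each such instance. Then the changed agent trades with probability at least $8/9$. In the original instance, every agent can therefore obtain utility at least $16/9$ by understating her value by $2$. The total utility is at least $32k/9$, which exceeds $\mathrm{OPT}\le3.1k$ and forces a deficit. So some changed instance has expected loss above $0.1$, while its optimum is at most $3.1k$. ∎

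## 5 Related Work

The closest works are those of Gonen and Segal-Halevi (2020), for one recipe, and Gilor, Gonen and Segal-Halevi (2023), for recipe forests. We take from them the model and the use of a lottery to ration agents at balanced prices. Their auctions have deterministic prices, so Theorem 2 shows that their format cannot cover all recipe sets.

Babaioff and Nisan (2004) and Babaioff and Walsh (2005) apply trade reduction to supply chains of restricted structure. Chu and Shen (2006) treat two-sided markets with transaction costs through linear programming. These are direct-revelation mechanisms that may leave a surplus with the auctioneer. Dütting, Talgam-Cohen and Roughgarden (2017) build deferred-acceptance double auctions by composing one-sided algorithms.

Baliga and Vohra (2003) and Segal-Halevi, Hassidim and Aumann (2018) learn prices from a random part of the market. The latter allow multi-unit traders, and their loss bound is of order $\sqrt{\log k/k}$. Agrawal, Wang and Ye (2014) re-solve a linear program on geometrically growing samples, as we do, and obtain a square-root rate for online allocation. Loertscher and Marx (2020) and Loertscher and Mezzetti (2021) steer two-sided clock auctions using estimates from the agents who have exited, under distributional assumptions.

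Milgrom and Segal (2020) develop the general theory of clock auctions. Dütting, Gkatzelis and Roughgarden (2017) showed that irrevocable exits limit their welfare. Afshinmehr et al. (2026) proved that the best randomized approximation factor under general downward-closed constraints on $n$ bidders is $\Theta(\log n/\log\log n)$. Their constraint systems grow with the market, whereas our recipe set is fixed.

Lemmas 1 and 2 use the proximity method of Cook et al. (1986). Lemma 3 is in the spirit of the painting lemma of Minty (1960). Bein, Brucker and Tamir (1985) connected series-parallel networks with greedy flow algorithms.

## 6 Future Work

**The logarithmic factor.** We do not know whether every recipe set admits an SBB ascending auction with loss $O(1/k)$. A first step would be to replace $K$ by $k$ in Theorem 3, which gives no guarantee when $k$ is below $\log^2K$.

**Deterministic prices.** Theorems 1 and 2 concern production markets. A structural characterization for several buyer categories remains open.

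**Many categories.** Our constants involve $\kappa$, which can be exponential in the number of categories. Reducing this dependence matters for fine-grained transaction costs, such as costs that depend on each agent's location.
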